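\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spl}{sp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Ramp}{\mathsf{Ramp}}
\newcommand{\Tick}{\mathsf{Tick}}

\title{Evaluating Deep Equilibrium Mirror Descent models\\ for Poisson inverse problems is TOWER-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
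Deep Equilibrium Mirror Descent (DEQ-MD) defines the reconstruction of an image from Poisson data as the limit of projected Mirror Descent with Burg's entropy and an analytic regularizer. We prove that approximating this limit within $1/4$ is TOWER-hard in the worst case. Hence no algorithm, iterative or not, evaluates all such models in time bounded by a fixed number of nested exponentials of the input length. The bound is unconditional. It holds for polynomial regularizers and for fully connected Softplus networks with rational weights, in scalar or in Regularization by Denoising form. In the hard instances the step-size is constant and below $1/L$, and every orbit converges to a global minimizer. For all initializations in a box filling almost the whole domain, the objective gap is $O(1/k)$ with an explicit constant. For polynomial objectives with such a bound on the gap, we show that the limit can be approximated in elementary time if the layer is Euclidean, or if all pixels keep a known distance from zero. The hardness thus comes from the behavior of Burg's geometry at vanishing pixels.
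\end{abstract}

\section{Introduction}

In photon-limited imaging the measurements are counts, and many of them can be zero. Given a non-negative matrix $A\in\R^{m\times n}$ with nonzero rows, one seeks an image $x\in[0,1]^n$ from data $y\sim\mathrm{Poiss}(Ax)$. The variational approach minimizes
\begin{equation}\label{eq:Psi}
\Psi=F+\iota_{[0,1]^n},\qquad F(x)=\KL(y,Ax)+R(x),
\end{equation}
where $R$ is a regularizer and $\KL(y,Ax)=\sum_i y_i\log\frac{y_i}{(Ax)_i}+(Ax)_i-y_i$. A term with $y_i=0$ is read as $(Ax)_i$.

\medskip
The data term is smooth relative to Burg's entropy $h(x)=-\sum_i\log x_i$ \cite{BBT}, which makes Mirror Descent a natural solver, also with learned regularizers \cite{Hurault}. Deep Equilibrium models (DEQs) \cite{Bai,Gilton} take the limit of an iteration as the output of a network. Daniele, Villa, Vaiter and Calatroni \cite{DVVC} combined the two ideas in DEQ-MD. They state that for analytic $R$ and a step-size $\tau<1/L$, where $L$ is the relative smoothness constant, the iterates converge to a critical point $x^\infty$ of $\Psi$. No contraction is assumed, so there may be many critical points. The model's output is the particular one that the iteration selects. The result is qualitative, and one would like to complement it with an effective way of evaluating the model.

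\medskip
Several quantitative results describe Bregman methods near the boundary. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} show that linear rates can degrade to power laws. De Marchi, Malitsky and Taylor \cite{DMT} obtain a tight $O(\log k/k)$ rate in function values for convex problems with logarithmic barriers. Chen, Li and So \cite{CLS} show that the iterates can stall near a non-stationary point for any prescribed number of steps. Chen, Fan and So \cite{CFS} prove convergence of the iterates for kernels with closed domain, and show that their scaled Kurdyka--\L{}ojasiewicz property fails for Burg's entropy. These results concern the speed of a given iteration. They leave open whether another algorithm could find its limit quickly.

The latter question belongs to computational complexity. Finding \emph{some} point at which gradient descent approximately stops is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. Closest in spirit to this work, Chatziafratis, Roughgarden and Wang \cite{CRW} show that predicting online gradient descent is PSPACE-hard. Both classes are contained in exponential time. We are not aware of an earlier non-elementary complexity bound for the limit of a descent method with step-size below $1/L$.

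\paragraph{Contribution}
We show that evaluating DEQ-MD is TOWER-hard, and therefore impossible in time $2^{2^{\cdot^{\cdot^{s}}}}$, with $s$ the input length, for any fixed height. This limits every quantitative version of the convergence statement in \cite{DVVC}, as well as every acceleration of the forward pass that preserves its limit.

Section~\ref{sec:setting} recalls the model and the complexity notions. In Section~\ref{sec:construction} we turn an arithmetic program into a regularizer. A chain of vanishing pixels produces a number as small as the reciprocal of a tower of exponentials. This number then serves as the unit of a computation carried out by pixels near saturation, where the projection supplies the nonlinearity. Section~\ref{sec:theory} contains the main result, Theorem~\ref{thm:main}, for polynomial regularizers and for the two parameterizations of \cite{DVVC} with fully connected networks. It also contains Theorem~\ref{thm:upper}, which gives elementary algorithms for polynomial objectives with a known $O(1/k)$ gap when the layer is Euclidean or the pixels stay away from zero. Section~\ref{sec:conclusions} discusses the scope of the results. The longer proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

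\section{DEQ-MD and its evaluation problem}\label{sec:setting}

\subsection{The DEQ-MD layer}

Let $D_h$ be the Bregman divergence of $h$. The DEQ-MD layer maps $x\in(0,1]^n$ to the minimizer $x^+$ of $\tau\langle\nabla F(x),\cdot\rangle+D_h(\cdot,x)$ over $[0,1]^n$. Explicitly,
\begin{equation}\label{eq:layer}
\frac1{x_i^+}=\max\Big\{1,\ \frac1{x_i}+\tau\,\partial_iF(x)\Big\}.
\end{equation}
This equals the closed form $x^+=\Pi_{[0,1]^n}\big(x/(1+\tau x\nabla F(x))\big)$ of \cite{DVVC} when the denominators are positive, as they will be in our construction. The output of the model is the limit $x^\infty$ of $x^{k+1}=(x^k)^+$. As in the appendix of \cite{DVVC}, the condition (NoLip) with constant $L$ means that $Lh-F$ is convex on $(0,1]^n$.

\begin{lemma}[Descent]\label{lem:descent}
Let $\|\nabla^2F\|\le L\le1$ on $[0,1]^n$ and $\tau=1$. Then (NoLip) holds with constant $L$, and
\[
F(x)-F(x^+)\ge D_h(x^+,x)\ge\tfrac12\|x^+-x\|^2 .
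\]
\end{lemma}
\begin{proof}
On $(0,1]^n$ we have $\nabla^2h\succeq I$. This gives (NoLip) and $D_h(x,x')\ge\frac12\|x-x'\|^2$. Optimality of $x^+$ gives $\langle\nabla F(x),x^+-x\rangle\le-D_h(x^+,x)-D_h(x,x^+)$. The Taylor remainder of $F$ is at most $\frac12\|x^+-x\|^2\le D_h(x,x^+)$.
\end{proof}

The backtracking rule of \cite{DVVC} accepts $\tau$ if $\Psi(x)-\Psi(x^+)\ge\frac\gamma\tau D_h(x^+,x)$, for a fixed $\gamma\in(0,1)$. In the setting of Lemma~\ref{lem:descent} it therefore always accepts $\tau=1$.

A \emph{Softplus network} is a fully connected feedforward network with rational weights and biases, an affine output layer, and activation $\spl(t)=\log(1+e^t)$. A rational sharpness parameter can be absorbed in the weights. We consider three types of analytic regularizers, with parameters written in binary:
\begin{itemize}[leftmargin=4em]
\item[(P)] $R$ is a polynomial with rational coefficients;
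\item[(S)] $R$ is a scalar Softplus network;
\item[(RED)] $R(x)=\frac12\|x-\mathcal N(x)\|^2$ for a Softplus network $\mathcal N:\R^n\to\R^n$.
\end{itemize}
The last two are the forms used in \cite{DVVC} for DEQ-S and DEQ-RED.

\subsection{Elementary time and arithmetic programs}

Set $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. A function is \emph{elementary} if it can be computed in time bounded by a fixed iterate of $s\mapsto2^s$ applied to the input length. The class TOWER consists of the languages decidable in time $\tow(e(s))$ on inputs of length $s$, for some elementary $e$. Hardness is understood under elementary-time reductions \cite{Schmitz}. By the time hierarchy theorem, a TOWER-hard problem has no elementary-time algorithm.

\begin{definition}[Program]
A \emph{program} of length $\ell$ defines integers $v_0=1,v_1,\dots,v_\ell$. Each $v_j$, $j\ge1$, is given by an instruction of one of the forms
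\[
v_a+v_b,\qquad v_av_b,\qquad v_a\bmod v_b,\qquad 2^{v_a}\qquad(a,b<j),
\]
where $v\bmod0=v$. The program \emph{accepts} if $v_\ell\ne0$, and \emph{rejects} otherwise.
\end{definition}

By induction, $0\le v_j\le\tow(j)$. Programs can be padded with multiplications by $v_0$.

\begin{theorem}[Mazzanti \cite{Mazzanti}]\label{thm:Mazzanti}
Every elementary function $\N^r\to\N$ is a composition of projections, constants and the functions $v+v'$, $v^2$, $v\bmod v'$ and $2^v$.
\end{theorem}

The convention at $v'=0$ does not matter for programs, since $(1\bmod2^{v'})(v\bmod v')$ is the variant that returns $0$ there.

\begin{corollary}\label{cor:programs}
Deciding whether a program accepts is TOWER-hard.
\end{corollary}
\begin{proof}
Let a Turing machine decide a language in time $\tow(e(s))$. Consider the function of $(v,t)$ that equals $1$ if the machine accepts the word with code $v$ within $t$ steps, and $0$ otherwise. It is elementary. Given a word of length $s$, write a program that builds its code by additions, builds $\tow(e(s))$ by exponentiations, and evaluates the fixed composition given by Theorem~\ref{thm:Mazzanti}.
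\end{proof}

\section{A regularizer that runs a program}\label{sec:construction}

Fix a program of length $\ell$. We call a quantity \emph{moderate} if it is bounded by an elementary function of $\ell$ alone. The letter $C$ denotes moderate constants that may change from line to line. Each moderate quantity is smaller than $\tow(\ell)$ for large $\ell$. We use this fact finitely many times, and assume throughout that $\ell\ge\ell_0$ for a suitable absolute constant $\ell_0$.

\subsection{Triangular systems}

With a step-size below $1/L$, an unclipped pixel cannot forget its previous value in one step. Moreover, the interaction between two pixels is symmetric. We therefore use a model of computation in which all variables have memory and there are no feedback loops. Simulating computation by clipped recurrences is a classical idea \cite{SS}; the point here is to do so under these two restrictions. We write $[t]_+=\max\{t,0\}$.

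\begin{definition}[Triangular system]
A \emph{triangular system} with $d$ counters is a recursion
\begin{equation}\label{eq:tri}
z_j(t+1)=\big[\mu_jz_j(t)+P_j(z_1(t),\dots,z_{j-1}(t))\big]_+,\qquad j=1,\dots,d,
\end{equation}
with $\mu_j\in\{\frac12,1\}$ and integer polynomials $P_j$, such that $\mu_1=1$, $P_1=1$, and $P_j(0)\le0$ for $j\ge2$. For $\sigma\in[0,2]$, we denote by $\hat z^\sigma$ the solution starting from $(\sigma,0,\dots,0)$.
\end{definition}

The unknown offset $\sigma$ appears because the computation will be started by a continuously varying pixel, whose last step may be partial. This is an instance of the arbiter problem \cite{Lamport}, and the answer must not depend on $\sigma$.

\begin{proposition}[Programs as triangular systems]\label{prop:system}
Let $T=6\ell\tow(\ell)$. From the program one can construct, in elementary time, a triangular system with $d=O(\ell)$ counters and an integer polynomial $Y$ such that, for every $\sigma\in[0,2]$:
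\begin{enumerate}[label=(\roman*)]
\item if the program rejects, then $Y(\hat z^\sigma(t))=0$ for all $t\ge0$;
\item if the program accepts, then $Y(\hat z^\sigma(t))\ge\frac12$ for all $t\ge T$.
\end{enumerate}
\end{proposition}

Fix this system, and let $D_0\ge1$ be the largest degree of $P_1,\dots,P_d,Y$. Errors in \eqref{eq:tri} grow only polynomially with time.

\begin{lemma}[Stability]\label{lem:stability}
There is a moderate integer $g\ge1$ with the following property. Let $H\ge2$ be an integer and $0\le\beta\le H^{-g}$. Let $z(0),\dots,z(H)\in\R^d_{\ge0}$ satisfy $z(0)=\hat z^\sigma(0)$ and
\[
\big|z_j(t+1)-[\mu_jz_j(t)+P_j(z(t))]_+\big|\le\beta(1+\|z(t)\|_\infty)^{D_0}\qquad(t<H,\ j\le d).
\]
Then, for all $t\le H$,
\[
\|z(t)-\hat z^\sigma(t)\|_\infty\le1,\qquad(1+\|z(t)\|_\infty)^{D_0}\le H^g,\qquad|Y(z(t))-Y(\hat z^\sigma(t))|\le\beta H^g .
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:A}.

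\subsection{The functional}

Let $p=2\ell$, $\delta=2^{-\ell}$ and $n=p+d+3$. We write an image as
\[
x=(u_1,\dots,u_p,\ 1-q,\ 1-w_1,\dots,1-w_{d+2}).
\]
The variables $u_i$ form a clock and $q$ is a trigger. The registers $w_1,\dots,w_d$ hold the counters, $w_{d+1}$ is a gate, and $w_{d+2}$ is the output. For a small constant $\kappa>0$ chosen below, set
\[
s_i=16^{1-i}u_1\cdots u_i,\qquad r=\kappa s_p,\qquad\eta=\kappa u_1 .
\]
For the gate and the output, put $\mu_{d+1}=\mu_{d+2}=1$ and
\[
P_{d+1}=z_1-\eta z_1^{2g+1},\qquad P_{d+2}=z_{d+1}\big(4Y(z_1,\dots,z_d)-1\big).
\]
Let $D$ be the largest degree in $z$ of $P_1,\dots,P_{d+2}$. Define $e_1=2p+2$, $e_j=(D+2)e_{j-1}$, and
\begin{equation}\label{eq:scaling}
z_j=\frac{w_j}{\eta^{e_j}},\qquad\Phi_j=\eta^{e_j}\,w_j\,P_j(z_1,\dots,z_{j-1}).
\end{equation}
Then $\Phi_1=\eta^{e_1}w_1$. For $j\ge2$, the function $\Phi_j$ is an integer polynomial in $\eta,w_1,\dots,w_j$ that is divisible by $\eta^{2e_{j-1}}w_j$. Finally, let $B=32/\delta^3$ and $\varphi(q)=1-(1-q)^M$, where $M\ge1$ is a moderate integer with
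\begin{equation}\label{eq:M}
B(d+2)M(1-\delta/2)^{M-1}\le\tfrac12 .
\end{equation}
Our functional is the polynomial
\begin{equation}\label{eq:F0}
F_0=\sum_{i=1}^ps_i+r\Big(q+B\varphi(q)\sum_{j=1}^{d+2}w_j-\frac{w_{d+2}^2}2\Big)+\sum_{j=1}^{d+2}\Big(\frac{1-\mu_j}2w_j^2-\Phi_j\Big).
\end{equation}

The first sum drives the clock. The second term lowers $q$ at the very slow rate $r$, and erases the registers while $q>0$. By the time $q$ reaches zero, $\eta$ is below $1/\tow(p)$. The last sum then makes the rescaled registers $z_j$ follow \eqref{eq:tri}. The scales in \eqref{eq:scaling} are so far apart that later registers hardly affect earlier ones. The gate closes before the simulation loses its accuracy, and the term $-rw_{d+2}^2/2$ amplifies the answer.

We take $A=(1,0,\dots,0)$ and $y=0$, so that $\KL(y,Ax)=u_1=s_1$. The regularizer of type (P) is $R=F_0-u_1$. Other operators and data are covered in Remark~\ref{rem:operators}.

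\subsection{Softplus parameterization}

A uniform approximation of $F_0$ by a network would not suffice, because the relevant gradients are smaller than $1/\tow(p)$. We need approximation in a relative sense. Expand $F_0=\sum_\nu a_\nu X^\nu$ in the variables $X=(u,q,w)\in[0,1]^n$.

\begin{definition}[Copy]\label{def:copy}
An analytic function $F$ is an \emph{$\varepsilon$-copy} of $F_0$ if, on $[0,1]^n$, we have $\|\nabla^2F-\nabla^2F_0\|\le\varepsilon$ and
\[
\partial_{X_i}F=\sum_\nu a_\nu\big(1+\vartheta_{\nu,i}(X)\big)\,\partial_{X_i}X^\nu\qquad(i=1,\dots,n),
\]
where $|\vartheta_{\nu,i}|\le\varepsilon$ for all $\nu$, and $|\vartheta_{\nu,i}|\le\varepsilon\max\{u_1,\|w\|_\infty\}$ whenever $X^\nu$ involves only $u_1$ and $w$.
\end{definition}

\begin{lemma}[Network copies]\label{lem:networks}
If $1/\kappa$ and $1/\varepsilon$ are moderate integers, one can construct in elementary time a regularizer $R$ of each of the types (P), (S), (RED) such that $u_1+R$ is an $\varepsilon$-copy of $F_0$.
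\end{lemma}

In what follows, each occurrence of $\vartheta$ stands for one of the $\vartheta_{\nu,i}$. We write $\widetilde P_j$ for $P_j$ with each monomial multiplied by its own factor $1+\vartheta$, inherited from $\partial_{w_j}\Phi_j$.

\begin{lemma}[Gradient structure]\label{lem:gradient}
One can choose $\kappa\le\delta/16$ and $\varepsilon\le1/10$, both reciprocals of moderate integers, so that every $\varepsilon$-copy $F$ has the following properties. On $[0,1]^n$ we have $\|\nabla^2F\|\le3/4$ and $\partial_{x_i}F>-1$. For $x\in(0,1]^n$,
\begin{align}
\partial_{u_i}F&=c_i\,16^{1-i}u_1\cdots u_{i-1}\quad\text{with }c_i=c_i(x)\in[\tfrac12,2],\label{eq:G1}\\
\partial_qF&\ge r/2,\qquad\text{and}\qquad\partial_qF\le2r\ \text{ if }q\ge\delta/2,\label{eq:G2}\\
-\partial_{w_j}F&=-(1-\mu_j)(1+\vartheta)w_j-b_j+\mathbf 1_{j=d+2}\,(1+\vartheta)rw_j+\eta^{e_j}(\widetilde P_j+\varrho_j).\label{eq:G3}
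\end{align}
Here $b_j\ge Brq/2$, with $b_j=0$ if $q=0$. Also $|\varrho_j|\le\eta$, with $\varrho_j=0$ if $w=0$ or $j=d+2$. Finally,
\begin{equation}\label{eq:G4}
|\eta^{e_j}(\widetilde P_j+\varrho_j)|\le2\eta^{e_1}.
\end{equation}
\end{lemma}

These two lemmas are also proved in Appendix~\ref{app:A}.

\section{Complexity theory}\label{sec:theory}

\subsection{The forward pass on the constructed instances}

Let $F$ be a copy as in Lemma~\ref{lem:gradient}, and let $(x^k)$ be generated by \eqref{eq:layer} with $\tau=1$. The next three propositions describe the orbit and are proved in Appendix~\ref{app:B}. We establish convergence directly. The argument of \cite{DVVC} uses Lipschitz continuity of $\nabla h$ on sublevel sets, which is not available when pixels tend to zero.

\begin{proposition}[Well-posedness]\label{prop:wellposed}
For every $x^0\in(0,1]^n$, the iterates converge to a global minimizer of $\Psi$, and $q^k=0$ for all large $k$. If $x^0\in[\delta,1-\delta]^n$, then $\Psi(x^k)-\min\Psi\le8n/(\delta k)$ for all $k\ge1$.
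\end{proposition}

\begin{proposition}[State at the trigger]\label{prop:reset}
Let $x^0\in[\delta,1-\delta]^n$, and let $K$ be the first index with $q^K=0$. Then
\[
u_1^K\le1/\tow(2\ell),\qquad z_1^K\in[0,2],\qquad w_j^K=0\quad(j\ge2).
\]
\end{proposition}

\begin{proposition}[Output]\label{prop:output}
Let $x^0\in[\delta,1-\delta]^n$. If the program rejects, then $w_{d+2}^k=0$ for all $k\ge K$. If it accepts, then $w^k_{d+2}\to1$.
\end{proposition}

\subsection{Lower bound for DEQ-MD}

We can now state the main result.

\begin{theorem}[Hardness of DEQ-MD]\label{thm:main}
Fix one of the types (P), (S), (RED). An elementary-time algorithm maps each program of length $\ell\ge\ell_0$ to a dimension $n=O(\ell)$ and a regularizer $R:\R^n\to\R$ of that type such that, for $A=(1,0,\dots,0)$, $y=0$ and $\tau=1$:
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla^2F\|\le3/4$ on $[0,1]^n$, so (NoLip) holds with $L=3/4<1/\tau$, and backtracking started at $\tau=1$ never changes the step-size;
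\item for every $x^0\in(0,1]^n$, the iterates converge to a global minimizer $x^\infty$ of $\Psi$;
\item for every $x^0\in[2^{-\ell},1-2^{-\ell}]^n$, we have $\Psi(x^k)-\min\Psi\le8n2^\ell/k$ for all $k\ge1$, and
\[
x_n^\infty=\begin{cases}0&\text{if the program accepts,}\\1&\text{if the program rejects.}\end{cases}
\]
\end{enumerate}
Consequently, approximating $x^\infty$ within $1/4$ in $\|\cdot\|_\infty$ is TOWER-hard, already for these instances and $x^0=(\frac12,\dots,\frac12)$. No algorithm solves this problem in elementary time.
\end{theorem}
\begin{proof}
Choose $\kappa,\varepsilon$ by Lemma~\ref{lem:gradient} and $R$ by Lemma~\ref{lem:networks}. Item (i) follows from Lemmas~\ref{lem:gradient} and~\ref{lem:descent}. Items (ii) and (iii) follow from Propositions~\ref{prop:wellposed} and~\ref{prop:output}, since $x_n=1-w_{d+2}$. An approximation within $1/4$ determines whether the program accepts. We conclude by Corollary~\ref{cor:programs}, after padding the programs to length at least $\ell_0$.
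\end{proof}

\begin{remark}[Hardness versus slow convergence]
A slow iteration may have an obvious limit. For instance, the clock $\sum_is_i$ alone converges extremely slowly to $0$. Theorem~\ref{thm:main} instead applies to every algorithm, even one that reads the weights of the network. The hardness is also not caused by sensitivity to the initialization. A uniformly random $x^0$ lies in the box of (iii) with probability at least $1-2n2^{-\ell}$.
\end{remark}

\begin{remark}[Other operators and data]\label{rem:operators}
Consider a possibly larger image, any rational operator $A$, and data $y$ such that $(A^\top y)_j=0$ on a set $I$ of $n$ pixels. This happens for a local blur when a large enough patch of the detector records no photon. Then $\KL(y,Ax)$ is the sum of $\sum_{j\in I}(A^\top\mathbf 1)_jx_j$ and a function of the other pixels. Given a rational $\tau>0$ with $\tau\|y\|_1<1$, take the regularizer
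\[
\tau^{-1}F(x_I)-\sum_{j\in I}(A^\top\mathbf 1)_jx_j,
\]
with $F$ from Theorem~\ref{thm:main}. The pixels in $I$ follow exactly the iteration of that theorem. By separability and \cite[Lemma~7]{BBT}, which gives the constant $\|y\|_1$ for the data term, (NoLip) holds with $L=\max\{\|y\|_1,3/(4\tau)\}<1/\tau$. So for types (P) and (S), the hard computation embeds in any such problem.
\end{remark}

\subsection{Euclidean case and orbits away from zero}

In Theorem~\ref{thm:main} the objective values converge at a known rate. The next result shows that this information would suffice to locate the limit if the layer were Euclidean, or if the pixels stayed above a known level.

\begin{theorem}[Elementary upper bound]\label{thm:upper}
Let the input consist of a rational polynomial $F$ with $\|\nabla^2F\|\le1$ on $[0,1]^n$, a rational $x^0\in(0,1]^n$, and an integer $N\ge1$. Let $(x^k)$ be generated in one of two ways:
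\begin{enumerate}[label=(\alph*)]
\item by the Euclidean layer $x^{k+1}=\Pi_{[0,1]^n}(x^k-\nabla F(x^k))$;
\item by the DEQ-MD layer with $\tau=1$, assuming that $x^k\in[1/N,1]^n$ for all $k$.
\end{enumerate}
Assume that $\Psi(x^k)-\min\Psi\le N/k$ for all $k\ge1$. Then the iterates converge, and their limit can be approximated within $1/N$ in elementary time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The instances of type (P) in Theorem~\ref{thm:main}, started at $(\frac12,\dots,\frac12)$, satisfy every assumption of case (b) with $N=8n2^\ell$, except the lower bound on the pixels. Removing this one assumption therefore turns an elementary problem into a TOWER-hard one.

\section{Conclusions and Outlook}\label{sec:conclusions}

Analyticity of the regularizer and a step-size below $1/L$ do not allow a DEQ-MD model to be evaluated in elementary time. This remains true when all orbits converge to global minimizers and the objective gap has a known $O(1/k)$ bound. An effective theory of the forward pass needs further assumptions, and Theorem~\ref{thm:upper} gives sufficient ones for polynomial objectives.

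The lower bound is a worst-case statement about the exact iteration. Our networks are fully connected and have carefully chosen weights, and we bound their size only by an elementary function of $\ell$. We make no claim about the trained convolutional networks of \cite{DVVC}. Two questions remain open here. We have not proved that the evaluation problem belongs to TOWER. Also, the construction uses pixels that contribute to no positive count, and we do not know whether hardness persists for injective $A$ and strictly positive $y$.

\begin{thebibliography}{99}\small
\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116:5--16, 2009.
\bibitem{AIMM} W.~Azizian, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs.\ regularity vs.\ sharpness. arXiv:2211.08043.
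\bibitem{Bai} S.~Bai, J.~Z.~Kolter and V.~Koltun. Deep equilibrium models. \emph{NeurIPS}, 2019.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{BBT} H.~H.~Bauschke, J.~Bolte and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42:330--348, 2017.
\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17:1205--1223, 2007.
\bibitem{CRW} V.~Chatziafratis, T.~Roughgarden and J.~R.~Wang. On the computational power of online gradient descent. arXiv:1807.01280.
\bibitem{CFS} H.~Chen, J.~Fan and A.~M.-C.~So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.
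\bibitem{CLS} H.~Chen, J.~Li and A.~M.-C.~So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.
\bibitem{DK} D.~D'Acunto and K.~Kurdyka. Explicit bounds for the \L{}ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.} 87:51--61, 2005.
\bibitem{DVVC} C.~Daniele, S.~Villa, S.~Vaiter and L.~Calatroni. Deep Equilibrium models for Poisson imaging inverse problems via Mirror Descent. arXiv:2507.11461.
\bibitem{DMT} A.~De~Marchi, Y.~Malitsky and A.~B.~Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.
\bibitem{FGHS} J.~Fearnley, P.~W.~Goldberg, A.~Hollender and R.~Savani. The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. arXiv:2011.01929.
\bibitem{Gilton} D.~Gilton, G.~Ongie and R.~Willett. Deep equilibrium architectures for inverse problems in imaging. \emph{IEEE Trans. Comput. Imaging} 7:1123--1133, 2021.
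\bibitem{Hurault} S.~Hurault, U.~Kamilov, A.~Leclaire and N.~Papadakis. Convergent Bregman plug-and-play image restoration for Poisson inverse problems. \emph{NeurIPS}, 2023.
\bibitem{KMP} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Ann. of Math.} 152:763--792, 2000.
\bibitem{Lamport} L.~Lamport. Buridan's principle. \emph{Found. Phys.} 42:1056--1066, 2012.
\bibitem{LTR} H.~W.~Lin, M.~Tegmark and D.~Rolnick. Why does deep and cheap learning work so well? \emph{J. Stat. Phys.} 168:1223--1247, 2017.
\bibitem{Mazzanti} S.~Mazzanti. Plain bases for classes of primitive recursive functions. \emph{Math. Log. Quart.} 48:93--104, 2002.
\bibitem{Schmitz} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Trans. Comput. Theory} 8(1), 2016.
\bibitem{SS} H.~T.~Siegelmann and E.~D.~Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50:132--150, 1995.
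\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:construction}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:system}}

We start from the counter $z_1(t)=\sigma+t$ and append counters one at a time. A \emph{signal} is an integer polynomial in the counters already built. It \emph{holds} $v$ from $t_0$ if it equals $v$ at all times $t\ge t_0$. A \emph{pulse} at $t_0$ is a signal without constant term that equals $1$ at time $t_0$ and $0$ at all other times.

For a signal $W$ without constant term, let $\Sum[W]$ be a new counter with $\mu=1$ and $P=W$. If $W\ge0$ at all times, then $\Sum[W](t)=\sum_{t'<t}W(t')$.

\paragraph{1. Ramps and ticks}
Let $\pi$ be a pulse at $t_0$. Let the signals $U,V$ hold real values $a$ and $b\ge0$ from $t_0$. Define $\Ramp_\pi[U,V]$ as a new counter with $\mu=1$ and $P=\pi U-\Sum[\pi]\,V$. Since $\Sum[\pi](t)=\mathbf 1_{t>t_0}$, this counter vanishes for $t\le t_0$, and
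\[
\Ramp_\pi[U,V](t_0+1+i)=[a-ib]_+\qquad(i\ge0).
\]
Define the signal
\[
\Tick_\pi[U,V]=\Ramp_\pi[U+V,V]-2\Ramp_\pi[U,V]+\Ramp_\pi[U-V,V].
\]
If $b>0$ and $a/b$ is a non-negative integer, it equals $b$ at time $t_0+1+a/b$ and $0$ at all other times.

\paragraph{2. Instructions}
Suppose that $\pi$ is a pulse at $t_0$, and that all values computed so far are held by signals from $t_0$. The value $v_0$ is held by the constant signal $1$. Let $U,V$ hold the operands $a,b\in\N$ of the next instruction. We construct a pulse at some time $t_0'\ge t_0$ and a signal holding the result from $t_0'$.

For a sum or a product, take $U+V$ or $UV$ and keep $\pi$.

For a remainder, the signal $W=\Ramp_\pi[U+1,V]-\Ramp_\pi[U,V]$ equals $\mathbf 1_{ib\le a}$ at time $t_0+1+i$. If $b\ge1$, then $\Sum[W]$ holds $\lfloor a/b\rfloor+1$ from $t_0+2+a$. Hence $U+V-V\,\Sum[W]$ holds $a\bmod b$ from that time. The same conclusion is immediate for $b=0$. The new pulse is $\pi'=\Tick_\pi[U+1,1]$, at time $t_0+2+a$.

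For an exponential, append a counter $E$ with $\mu=\frac12$ and $P=\pi$, so that $E(t_0+1+i)=2^{-i}$. Then $V'=\Sum[E\cdot\Tick_\pi[U,1]]$ holds $2^{-a}$ from $t_0+2+a$, which is the time of the pulse $\pi'$ defined above. We have
\[
\sum_{i\ge0}[1-i2^{-a}]_+=\frac{2^a+1}2 .
\]
Hence $W'=2\,\Sum[\Ramp_{\pi'}[1,V']]-1$ holds $2^a$ from $t_0'=t_0+3+a+2^a$. The signal $W'\cdot\Tick_{\pi'}[1,V']$ is a pulse at $t_0'$.

In all cases $t_0'-t_0\le4\tow(\ell)$. After the last instruction, with final pulse $\pi$ and a signal $V$ holding $v_\ell$, we append $O=\Sum[\pi V]$. If the first pulse occurs at a time at most $3$, then $O$ holds $v_\ell$ from $4+4\ell\tow(\ell)\le T$.

\paragraph{3. The first pulse}
For $\theta\in\{2,\frac52\}$, let $Q_\theta(z_1)=2-8(z_1-\theta)^2$. This is an integer polynomial with $Q_\theta(0)<0$. Append counters $Z_\theta$ and $Z'_\theta$ with $\mu=1$ and polynomials $Q_\theta$ and $Q_\theta-1$. Let $\omega_\theta=\Sum[Z_\theta']$.

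We have $Q_\theta(\sigma+t)>0$ only if $|\sigma+t-\theta|<\frac12$. This holds for at most one time $t_*$, and $t_*\le2$. If there is no such time, both counters vanish identically. Otherwise let $Q_*=Q_\theta(\sigma+t_*)$. Since $Q_\theta(v)+Q_\theta(v+1)\le0$ for all real $v$, both counters vanish except at time $t_*+1$, where they equal $Q_*$ and $[Q_*-1]_+$. There are thus two possibilities:
\begin{itemize}
\item $Q_*>1$. Then $Z_\theta-Z_\theta'$ is a pulse at $t_*+1\le3$, and $\omega_\theta$ holds $Q_*-1$ from time $4$.
\item $\omega_\theta$ vanishes identically.
\end{itemize}
Some value $\sigma+t$ lies in $[\frac74,\frac{11}4]$, hence within $\frac14$ of one of the two values of $\theta$. For that value, $Q_*\ge\frac32$.

For each $\theta$, build a copy of the construction in Step~2 with $Z_\theta-Z'_\theta$ in place of the first pulse, and call its last counter $O_\theta$. Set
\[
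Y=\omega_2O_2+\omega_{5/2}O_{5/2}.
\]
A copy contributes to $Y$ only if its first signal is a true pulse. In that case $O_\theta$ vanishes identically if $v_\ell=0$, and holds $v_\ell\ge1$ from $T$ otherwise. At least one weight $\omega_\theta$ is at least $\frac12$ from time $4$. This proves (i) and (ii).

The polynomials depend only on the list of instructions. Apart from those of $z_1,Z_\theta,Z_\theta'$, they have no constant term. Each instruction uses a bounded number of counters and polynomial operations. Hence $d=O(\ell)$, and the degrees and the bit lengths of the coefficients are $2^{O(\ell)}$. \qed

\subsection{Proof of Lemma~\ref{lem:stability}}

For $t\le H$ we have $\hat z_1^\sigma(t)\le H^2$, and $\hat z^\sigma_j(t)\le\sum_{t'<t}|P_j(\hat z^\sigma(t'))|$ for $j\ge2$. Since $H\ge2$, constants can be absorbed in powers of $H$. Induction on $j$ gives $\|\hat z^\sigma(t)\|_\infty\le H^{g_0}$ for a moderate $g_0$ independent of $H$ and $\sigma$. Choose a moderate $g_1$ such that, on $[0,H^{g_0}+1]^d$, the number $\Lambda=H^{g_1}$ bounds both $(1+\|z\|_\infty)^{D_0}$ and the Lipschitz constants of $P_1,\dots,P_d,Y$ for $\|\cdot\|_\infty$. Let $g=g_1+d(g_1+2)$, so that $\Lambda(2H\Lambda)^d\le H^g$.

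We prove by induction on $t\le H$ that
\[
|z_j(t)-\hat z^\sigma_j(t)|\le2t\Lambda\beta(2H\Lambda)^{j-1}\qquad(j\le d).
\]
If this holds at time $t$, the error in counter $i$ is at most $\beta(2H\Lambda)^i\le1$, so $z(t)$ lies in the cube above. Since $\mu_j\le1$ and $[\cdot]_+$ is $1$-Lipschitz, the error in counter $j$ grows in the next step by at most $\Lambda\beta(2H\Lambda)^{j-1}+\beta\Lambda$. This closes the induction, and the three estimates follow. \qed

\subsection{Proof of Lemma~\ref{lem:networks}}

For type (P), take $R=F_0-u_1$. For the other types, note that $\spl(t)-\spl(-t)=t$, so a network can pass values unchanged through its layers. We use the four-neuron product of \cite{LTR}.

The function $\psi(t)=\spl(t)+\spl(-t)$ is even, and $\psi''(0)=\frac12$. Hence $\psi(a+b)-\psi(a-b)$ vanishes on both axes and equals $ab\,\rho(a,b)$, where
\[
\rho(a,b)=\int_0^1\!\!\int_0^1\big(\psi''(ta+t'b)+\psi''(ta-t'b)\big)\,dt\,dt'
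\]
is smooth and $\rho(0,0)=1$. For a small rational $\alpha>0$, four neurons compute
\[
a\odot b=\alpha^{-2}\big(\psi(\alpha a+\alpha b)-\psi(\alpha a-\alpha b)\big)=ab\,\rho(\alpha a,\alpha b).
\]
Compute $X^\nu$ by multiplying by one variable at a time, using $\odot$. The result is $X^\nu\rho_\nu(X)$, where $\rho_\nu$ depends only on the variables occurring in $X^\nu$, and $\rho_\nu(0)=1$. Multiplying by $X_i$ replaces $\rho_\nu$ with $\rho_\nu\cdot\rho(\alpha X^\nu\rho_\nu,\alpha X_i)$. As long as $\|\rho_\nu-1\|_{C^2([0,1]^n)}\le1$, this changes $\rho_\nu$ by at most $C\alpha$ in $C^2$ norm. The degrees are moderate, so $\|\rho_\nu-1\|_{C^2}\le C\alpha$ for all $\nu$ if $1/\alpha$ is a large enough moderate integer.

If $\nu_i=0$, then $\partial_{X_i}(X^\nu\rho_\nu)=0$. Otherwise $\partial_{X_i}(X^\nu\rho_\nu)=(1+\vartheta)\partial_{X_i}X^\nu$, with
\[
\vartheta=\rho_\nu-1+\frac{X_i}{\nu_i}\partial_{X_i}\rho_\nu,\qquad|\vartheta|\le C\alpha\max_{\nu_l>0}X_l .
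\]
Let $R_S$ be the sum of $a_\nu X^\nu\rho_\nu$ over all monomials of $F_0$ other than $u_1$. It is a scalar Softplus network, and $u_1+R_S$ is a $C\alpha$-copy of $F_0$.

For type (RED), set $\mathcal N(x)=x-(\alpha^{-1}+\alpha R_S(x),0,\dots,0)$. Then
\[
\tfrac12\|x-\mathcal N(x)\|^2=\tfrac12\alpha^{-2}+R_S+\tfrac12\alpha^2R_S^2 .
\]
The gradient of this function is $(1+\alpha^2R_S)\nabla R_S$, and its Hessian is within $C\alpha^2$ of that of $R_S$. Every monomial of $F_0$ contains $u_1$ or some $w_j$, so $|R_S|\le C\max\{u_1,\|w\|_\infty\}$. We again obtain a $C\alpha$-copy. It remains to take $\alpha\le\varepsilon/C$. \qed

\subsection{Proof of Lemma~\ref{lem:gradient}}

In this proof the constants $C$ do not depend on $\kappa,\varepsilon\le1$. Each claim holds once $\kappa$ and $\varepsilon$ are below the reciprocal of such a constant.

We have $\|\nabla^2s_i\|\le(i-1)16^{1-i}$, and these bounds sum to at most $16/225$. The terms $\frac{1-\mu_j}2w_j^2$ contribute at most $\frac12$ to the norm of the Hessian. All remaining terms of $F_0$ contain a factor $\kappa$. Hence $\|\nabla^2F\|\le\frac12+\frac{16}{225}+C\kappa+\varepsilon\le\frac34$. In the same way, $|\partial_qF|$ and $|\partial_{w_j}F|$ are at most $\frac{1+\varepsilon}2+C\kappa<1$.

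For $l\ge i$ we have $0\le\partial_{u_i}s_l\le16^{i-l}\partial_{u_i}s_i$. The terms containing $r$ contribute at most $C\kappa\,\partial_{u_i}s_i$ in absolute value to $\partial_{u_i}F$. The $\Phi_j$ contribute only for $i=1$, and then at most $C\kappa$. This proves \eqref{eq:G1}, and completes the proof that $\partial_{x_i}F>-1$.

Next, $\partial_qF/r$ is within $C\varepsilon$ of $1+B\varphi'(q)\sum_jw_j$. Since $\varphi'\ge0$, \eqref{eq:G2} follows from \eqref{eq:M}.

Let $b_j$ be the contribution of $Br\varphi(q)w_j$ to $\partial_{w_j}F$. Every monomial of $\varphi$ is divisible by $q$, so $|b_j-Br\varphi(q)|\le C\varepsilon rq$. Together with $\varphi(q)\ge q$, this gives the claims on $b_j$.

The term $-\Phi_j$ contributes $\eta^{e_j}\widetilde P_j$ to $-\partial_{w_j}F$. Define $\eta^{e_j}\varrho_j$ as the contribution of the terms $-\Phi_i$ with $i>j$. This gives \eqref{eq:G3}. Every monomial of $\partial_{w_j}\Phi_i$ is divisible by $\eta^{2e_j}w_i$. Hence $|\varrho_j|\le C\eta^{e_j}\le\eta$, and $\varrho_j=0$ if $w=0$ or $j=d+2$. Finally, $|\widetilde P_1|\le1+\varepsilon$, and $|\eta^{e_j}\widetilde P_j|\le C\eta^{2e_1}$ for $j\ge2$. This proves \eqref{eq:G4}. \qed

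\section{Proofs of Section~\ref{sec:theory}}\label{app:B}

Put $\zeta=q/(1-q)$ and $\xi_j=w_j/(1-w_j)$. With $\tau=1$, the layer \eqref{eq:layer} reads
\begin{equation}\label{eq:updates}
\frac1{u_i^+}=\frac1{u_i}+\partial_{u_i}F,\qquad\zeta^+=[\zeta-\partial_qF]_+,\qquad\xi_j^+=[\xi_j-\partial_{w_j}F]_+ .
\end{equation}
We write $r_k$ and $\eta_k$ for the values of $r$ and $\eta$ at $x^k$.

\subsection{The clock}

The clock reproduces the classical scale of divergent series $\sum1/k$, $\sum1/(k\log k)$, and so on. A related effect, convergence slower than any power, is known for the secants of analytic gradient flows \cite[Section~8]{KMP}.

\begin{lemma}\label{lem:clock}
Let $x^0\in(0,1]^n$.
\begin{enumerate}[label=(\roman*)]
\item Each $u_i^k$ decreases to $0$, $u_1^k\le2/(k+2)$, and $\sum_kr_k=\infty$.
\item If $\sum_{k'<k}r_{k'}\ge2\kappa$, then $u_1^k\le1/\tow(p)$.
\item If $u_i^0\ge\delta$ for all $i$, then $2\eta_k^{e_1}\le r_k^2$ for all $k$.
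\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_i=\sum_{k'<k}s_i^{k'}$. By \eqref{eq:G1}, $u_i/u_i^+=1+c_is_i$. Since $s_i\in[0,1]$, this ratio lies between $(3/2)^{s_i}$ and $e^{2s_i}$. Also, $1/u_{i+1}$ increases by $c_{i+1}s_i/16$ in each step. Therefore
\begin{equation}\label{eq:clock}
\Big(\frac32\Big)^{S_i}\le\frac{u_i^0}{u_i^k}\le e^{2S_i},\qquad\frac{S_i}{32}\le\frac1{u_{i+1}^k}-\frac1{u^0_{i+1}}\le\frac{S_i}8 .
\end{equation}

(i) The increments of $1/u_1$ lie in $[\frac12,2]$, so $u_1^k\le2/(k+2)$. By \eqref{eq:clock}, $u_i^k\to0$ implies $S_i\to\infty$, which implies $u^k_{i+1}\to0$. By induction $S_p\to\infty$.

(ii) By \eqref{eq:clock}, $(3/2)^{S_{i+1}}\le1+S_i/8$. If $S_{i+1}\ge2v$ with $v\ge1$, then $S_i\ge8(2^v-1)\ge2\cdot2^v$. Starting from $S_p\ge2$ we get $S_1\ge2\tow(p-1)$. Thus $1/u_1^k\ge(3/2)^{S_1}\ge\tow(p)$.

(iii) For $i\ge2$, the increments of $1/u_i$ are at most $\frac18$, hence smaller than those of $1/u_1$. So $1/u_i^k\le1/\delta+1/u_1^k-1\le1/(\delta u_1^k)$. Since $\kappa\le\delta/16$, we get $r_k\ge\eta_k(\delta u_1^k/16)^{p-1}\ge\eta_k^p$. The claim follows from $e_1=2p+2$ and $2\eta_k^2\le1$.
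\end{proof}

\subsection{Proof of Proposition~\ref{prop:wellposed}}

Let $J=\{j:\mu_j=\frac12\}$, and let $\mathcal Z$ be the face of the cube on which $u_1=0$ and $w_j=0$ for $j\in J$. The only monomials of $F_0$ that do not contain $u_1$ are $w_j^2/4$, $j\in J$. By Definition~\ref{def:copy}, the only nonzero derivatives of $F$ along the face $\{u_1=0\}$ are $\partial_{w_j}F=(1+\vartheta)w_j/2$, $j\in J$. So $F$ has a constant value $F_*$ on $\mathcal Z$. Since $\partial_{u_1}F\in[\frac12,2]$, integration gives
\begin{equation}\label{eq:gap}
0\le F-F_*\le2u_1+\sum_{j\in J}w_j\qquad\text{on }[0,1]^n .
\end{equation}
In particular, $\mathcal Z$ consists of global minimizers of $\Psi$.

By \eqref{eq:G2}, $\zeta^{k+1}\le[\zeta^k-r_k/2]_+$. By Lemma~\ref{lem:clock}(i), $q$ reaches $0$ and stays there. The same lemma gives $\sum_k2\eta_k^{e_1}\le1$. For $j\le d+1$, \eqref{eq:G3} and \eqref{eq:G4} yield
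\[
\xi_j^{k+1}\le\xi_j^k-\tfrac12(1-\mu_j)w_j^k+2\eta_k^{e_1},
\]
because the right-hand side is non-negative. Hence $\xi_j^k$ converges, and $\sum_kw_j^k\le4(\xi_j^0+1)$ for $j\in J$. Once $q=0$, we also have $\xi_{d+2}^{k+1}\ge\xi_{d+2}^k-2\eta_k^{e_1}$, so $\xi^k_{d+2}$ converges in $[0,\infty]$. It follows that $x^k$ converges to a point of $\mathcal Z$.

If $x^0\in[\delta,1-\delta]^n$, then $\xi_j^0+1\le1/\delta$. The values $F(x^k)$ are non-increasing by Lemma~\ref{lem:descent}. Averaging \eqref{eq:gap} over the indices in $[k/2,k]$ gives
\[
F(x^k)-F_*\le\frac8k+\frac2k\cdot\frac{4d}\delta\le\frac{8n}{\delta k}.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:reset}}

Let $K_0\ge1$ be the first index with $q^{K_0}<\delta/2$. For $k<K_0$, the variable $\zeta$ drops by at most $2r_k\le2\kappa$ in one step. Hence $\zeta^{K_0}\ge\delta/2-2\kappa>0$, so $K_0<K$. Moreover $\zeta^0-\zeta^{K_0}\ge q^0-q^{K_0}\ge\delta/2$, which gives
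\begin{equation}\label{eq:budget}
\sum_{k<K_0}r_k\ge\delta/4\ge2\kappa .
\end{equation}
By Lemma~\ref{lem:clock}(ii), $u_1^k\le1/\tow(p)$ for all $k\ge K_0$.

\paragraph{1. The registers are erased}
For $k<K_0$, \eqref{eq:G3}, \eqref{eq:G4} and Lemma~\ref{lem:clock}(iii) give
\[
-\partial_{w_j}F(x^k)\le-Br_k\delta/4+2r_k+r_k^2\le-4r_k/\delta^2 .
\]
Since $\xi_j^0\le1/\delta$, \eqref{eq:budget} implies $w^{K_0}=0$.

\paragraph{2. They stay at zero}
Let $K_0\le k\le K-2$ and $w^k=0$. Since $q^{k+1}>0$, we have $\zeta^k>r_k/2$. Since $q^k\le\frac12$, this gives $q^k\ge r_k/4$. Hence $-\partial_{w_j}F(x^k)\le-Br_k^2/8+r_k^2<0$, and $w^{k+1}=0$. By induction $w^{K-1}=0$.

\paragraph{3. The last step}
At $x^{K-1}$ we have $\varrho_j=0$, so $\xi_j^K=[-b_j+\eta_{K-1}^{e_j}(1+\vartheta)P_j(0)]_+$. This vanishes for $j\ge2$, because $P_j(0)\le0$. For $j=1$ and large $\ell$,
\[
z_1^K\le\frac{\xi_1^K}{\eta_K^{e_1}}\le1.1\Big(\frac{\eta_{K-1}}{\eta_K}\Big)^{e_1}\le1.1\Big(1+\frac2{\tow(p)}\Big)^{2p+2}\le2.\tag*{\qed}
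\]

\subsection{Proof of Proposition~\ref{prop:output}}

We write $w_j(t)$, $z_j(t)$, $\eta(t)$, and so on, for the values at step $K+t$. For all $t\ge0$ we have $q=0$, hence $b_j=0$. Set
\[
\lambda=u_1^K,\qquad\sigma=z_1(0),\qquad t_1=\big\lceil4\eta_K^{-1/(2g)}\big\rceil+1,\qquad H=17t_1 .
\]
Since $\eta_K=\kappa\lambda$, we have $\lambda H\le\lambda H^g\le C\lambda^{1/2}$. By Proposition~\ref{prop:reset}, $\lambda\le1/\tow(2\ell)$. For large $\ell$, every quantity of the form $C\lambda^{1/2}$ below is therefore as small as we need, and
\begin{equation}\label{eq:longenough}
\eta_K(T+3)^{2g}\le\frac{\tow(\ell+1)^{\tow(\ell)}}{\tow(2\ell)}\le\frac12 .
\end{equation}
In particular $T<t_1$.

\paragraph{1. The counters are simulated up to time $H$}
The increments of $1/u_1$ are at most $2$. Hence, for $t\le H$ and all $j$,
\begin{equation}\label{eq:drift}
1\le\frac{\eta(t)}{\eta(t+1)}\le1+2\lambda,\qquad\frac12\le(1+2\lambda H)^{-e_j}\le\Big(\frac{\eta(t)}{\eta_K}\Big)^{e_j}\le1 .
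\end{equation}
By \eqref{eq:G3} and \eqref{eq:G4}, $\xi_j(t+1)\le(1+2\lambda)\xi_j(t)+2\lambda^{e_1}$. The previous proof gives $\xi_j(0)\le2\lambda^{e_1}$. So, for $t\le H$,
\[
\|w(t)\|_\infty\le2(H+1)(1+2\lambda)^H\lambda^{e_1}\le\lambda .
\]
During this period, all errors $\vartheta$ attached to monomials in $u_1$ and $w$ are thus at most $\lambda$ in absolute value. For $j\le d$, the update \eqref{eq:updates} becomes
\[
z_j(t+1)=\big(1-w_j(t+1)\big)\Big(\frac{\eta(t)}{\eta(t+1)}\Big)^{e_j}\Big[\frac{z_j}{1-w_j}-(1-\mu_j)(1+\vartheta)z_j+\widetilde P_j+\varrho_j\Big]_+ ,
\]
where the bracket is evaluated at time $t$. Let $z=(z_1,\dots,z_d)$. For $t<H$, the factor in front is within $C\lambda$ of $1$. The expression inside the bracket is within $C\lambda(1+\|z\|_\infty)^{D_0}$ of $\mu_jz_j+P_j(z)$, whose absolute value is at most $C(1+\|z\|_\infty)^{D_0}$. So Lemma~\ref{lem:stability} applies with $\beta=C\lambda$, since $\beta H^g\le C\lambda^{1/2}\le1$. For $t\le H$ it gives
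\begin{equation}\label{eq:simulation}
t-1\le z_1(t)\le t+3,\qquad\widetilde P_{d+2}(t)=z_{d+1}(t)\big(4Y(\hat z^\sigma(t))-1+\epsilon(t)\big),
\end{equation}
where $|\epsilon(t)|\le4\beta H^g+C\lambda H^g\le\frac12$. The second term in this bound accounts for the factors $1+\vartheta$ in $\widetilde P_{d+2}$.

\paragraph{2. The gate is open at time $T$ and closed from time $H$ on}
Let $G=\widetilde P_{d+1}+\varrho_{d+1}$ and $\chi=\eta z_1^{2g}$. For all $t\ge0$,
\[
\xi_{d+1}^+=[\xi_{d+1}+\eta^{e_{d+1}}G]_+,\qquad z_1(0.9-1.1\chi)-\eta\le G\le z_1(1.1-0.9\chi)+\eta .
\]
Also, for all $t\ge0$, the variable $w_1$ increases, because $\widetilde P_1+\varrho_1>0$, and $\eta$ decreases. Hence $z_1$ and $\chi=w_1^{2g}\eta^{1-2ge_1}$ are non-decreasing for all time, including after $H$.

At time $T-1$, \eqref{eq:simulation} and \eqref{eq:longenough} give $z_1\ge1$ and $\chi\le\frac12$. So $G>0$, and $z_{d+1}(T)>0$.

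For $t<t_1$ we have $G\le1.1(t_1+2)+\eta\le2t_1$. Therefore $\xi_{d+1}(t_1)\le2t_1^2\eta_K^{e_{d+1}}$. At time $t_1$ we have $z_1\ge t_1-1\ge4\eta_K^{-1/(2g)}$, and $\chi\ge2$ by \eqref{eq:drift}. By monotonicity,
\[
G\le-0.7z_1+\eta\le-t_1/4\qquad\text{for all }t\ge t_1 .
\]
By \eqref{eq:drift}, each of the $16t_1$ steps from $t_1$ to $H$ lowers $\xi_{d+1}$ by at least $t_1\eta_K^{e_{d+1}}/8$ or sets it to zero. Hence $z_{d+1}(H)=0$. Since $G$ stays negative, $z_{d+1}(t)=0$ and $\widetilde P_{d+2}(t)=0$ for all $t\ge H$.

\paragraph{3. The output}
For all $t\ge0$,
\[
\xi_{d+2}^+=\big[\xi_{d+2}+(1+\vartheta)rw_{d+2}+\eta^{e_{d+2}}\widetilde P_{d+2}\big]_+,\qquad\xi_{d+2}(0)=0 .
\]
Suppose the program rejects. Proposition~\ref{prop:system}(i), \eqref{eq:simulation} and Step~2 give $\widetilde P_{d+2}(t)\le0$ for all $t\ge0$. By induction $w_{d+2}(t)=0$ for all $t\ge0$.

Suppose the program accepts. Proposition~\ref{prop:system}(ii), \eqref{eq:simulation} and Step~2 give $\widetilde P_{d+2}(t)\ge0$ for all $t\ge T$, with strict inequality at $t=T$. So $w_*=w_{d+2}(T+1)>0$, and for $t>T$,
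\[
\xi_{d+2}(t+1)\ge\xi_{d+2}(t)+w_*\,r(t)/2 .
\]
Since $\sum_tr(t)=\infty$, we conclude that $\xi_{d+2}\to\infty$, that is, $w_{d+2}\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We follow the length argument of \cite{AB} with effective constants. Effective \L{}ojasiewicz exponents for unconstrained polynomials were obtained in \cite{DK}. In this proof, ``elementary'' means bounded by an elementary function of the input length. We use two known facts.
\begin{itemize}
\item Quantifier elimination over the reals takes elementary time \cite{BPR}. In particular, a set defined by a first-order formula of elementary length is described by sign conditions on nonzero integer polynomials whose number, degrees and coefficients are elementary.
\item A subanalytic function that is continuous on its closed domain satisfies $\dist(0,\partial\Psi(x))\ge c|\Psi(x)-\Psi(x^*)|^\theta$ near each critical point $x^*$, for some $c>0$ and $\theta\in[0,1)$ \cite[Theorem~3.1]{BDL}.
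\end{itemize}
We may assume that $F$ is not constant. Let $\Delta=\Psi-\min\Psi$.

\paragraph{1. An effective \L{}ojasiewicz inequality}
The set
\[
\mathcal S=\{(\Delta(x),\|\omega\|^2):x\in[0,1]^n,\ \omega\in\partial\Psi(x)\}\subset\R^2
\]
is closed. Since $\partial\Psi$ is the sum of $\nabla F$ and the normal cone of the cube, $\mathcal S$ is defined by a formula of elementary length. Let $E$ be an elementary bound on the degrees in a quantifier-free description of $\mathcal S$. For small $v>0$, put $\nu(v)=\min\{s:(v,s)\in\mathcal S\}$. By the second fact and compactness of the set of minimizers, $\nu(v)\ge cv^{\alpha_0}$ for small $v$, with $c>0$ and $\alpha_0<2$.

The graph of the semialgebraic function $\nu$ lies in the boundary of $\mathcal S$. For small $v$ it therefore lies in the zero set of one nonzero polynomial of degree at most $E$. By the Newton--Puiseux theorem, $\nu(v)\sim c'v^\alpha$ with $c'>0$ and with $\alpha$ rational of denominator at most $E$. Since $\alpha\le\alpha_0<2$, we have $\alpha\le2-1/E$. Set $\beta=1/(4E)$. Then, for some $v_0\in(0,1]$,
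\begin{equation}\label{eq:Loj}
\dist(0,\partial\Psi(x))\ge\Delta(x)^{1-\beta}\qquad\text{whenever }0<\Delta(x)\le v_0 .
\end{equation}
The admissible values of $v_0$ form an interval defined by a formula of elementary length. Its supremum is thus a positive root of a nonzero integer polynomial with elementary coefficients. So we may take $1/v_0$ elementary.

\paragraph{2. The remaining length}
Let $\Delta_k=\Delta(x^k)$, $d_k=\|x^{k+1}-x^k\|$ and $b=1+N^2$. In both cases,
\[
\Delta_k-\Delta_{k+1}\ge\tfrac12d_k^2,\qquad\dist(0,\partial\Psi(x^{k+1}))\le b\,d_k .
\]
The first inequality is Lemma~\ref{lem:descent}, whose proof also applies to the kernel $\frac12\|\cdot\|^2$. The second follows from the optimality condition of the step. Indeed, $\nabla F$ is $1$-Lipschitz, and the gradient of the kernel is $1$-Lipschitz in case (a) and $N^2$-Lipschitz on $[1/N,1]^n$ in case (b).

Let $k>N/v_0$. If $\Delta_k>0$, concavity and \eqref{eq:Loj} give
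\[
\Delta_k^\beta-\Delta_{k+1}^\beta\ge\frac{\beta d_k^2}{2b\,d_{k-1}}\ge\frac\beta{2b}(2d_k-d_{k-1}).
\]
If $\Delta_k=0$, then $d_k=0$ and the inequality between the outer terms is trivial. Summing, we obtain
\[
\sum_{j\ge k}d_j\le d_{k-1}+\frac{2b}\beta\Delta_k^\beta\le\sqrt{\frac{2N}{k-1}}+8Eb\Big(\frac Nk\Big)^{1/(4E)} .
\]
So the iterates converge, and $\|x^k-x^\infty\|\le1/N$ for an elementary $k$. The iterates are rational, and each step multiplies their bit length by at most an elementary factor. Hence this $x^k$ can be computed exactly in elementary time. \qed

\end{document}
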